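# The Price of Feature Crosses: Bits per Sample in Feature Distributed Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature distributed machine learning (FDML) trains a joint model while each party shares only one local prediction per sample. This relies on the joint model being a sum of local models. We ask what must be shared when the model also contains interactions across parties, and give matching upper and lower bounds on the risk as a function of the bits sent per sample. The lower bounds hold for all interactive protocols.

For two parties and any smooth parametric model on finite alphabets, we determine the local asymptotic minimax risk exactly. It is an optimization over a single record, in which the surviving information is the projection of the score onto additive models that may use the shared messages.

For any number of parties with independent uniform ±1 features, and any linear space of pairwise crosses in the regression function, we determine the minimax risk up to universal constants. This holds once the sample size exceeds a fixed polynomial in the dimension and the inverse rate. The risk is given by a convex design problem related to vertex cover, and a two-stage protocol attains it.

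For two-party logistic models on such features with monomial crosses of any degree, the rate needed for centralized efficiency at the zero-signal point is exactly a matroid intersection number.

## 1 Introduction

Different organizations often hold different features of the same users and cannot pool them. Hu, Niu, Yang and Zhou [1] proposed FDML for this setting. Each party runs a local model $\alpha^j$ on its own features $\xi^j$, the joint prediction is $\sigma(\sum_j\alpha^j)$, and only the numbers $\alpha^j$ are exchanged. On their recommendation data, a centralized network was still slightly better in test AUC. They attributed this to interactions between features of different parties, and named the support of such interactions as future work.

Those interactions, or *feature crosses*, can always be learned by shipping the raw features. The question is how much less will do: **given a family of crosses and $b$ bits per sample, how close can the parties come to centralized training?** A satisfactory answer should meet three requirements.

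- It should apply to the family of crosses that a practitioner chooses, and show how the cost depends on that family.
- Its lower bound should cover every protocol, with any number of rounds and any local computation.
- A protocol should attain the bound.

We first give an exact answer for two parties and any smooth model on finite alphabets, as the sample size grows (Proposition 1). The features of the two parties may be dependent or overlapping. Suppose the parties exchange messages $U$ about each record. They can then average any function of the form
$$\alpha^1(\xi^1,y,U)+\alpha^2(\xi^2,y,U)$$
at negligible further cost, where $y$ is the label. We prove that the best such scheme is asymptotically optimal among all protocols, including those whose messages mix many records. Thus the additive structure of FDML loses nothing once the local models may read the shared messages.

We then give an explicit answer for pairwise crosses of uniform ±1 features, with constants independent of the dimension and of the number of parties (Proposition 2). If the crosses form a graph $\Gamma$ on the features and the sample size $n$ is polynomially large, the minimax squared error is of order
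$$\frac1n\,\min\Big\{\sum_{aa'\in\Gamma}\frac1{p_a+p_{a'}}\;:\;0\le p_a\le1,\ \sum_ap_a\le b\Big\}.$$
The number of crosses therefore does not determine the cost. Learning $k$ crosses at the centralized rate takes order $1$ bit per sample for a star, $\sqrt k$ for a balanced complete bipartite graph, and $k$ for a matching.

Finally, for two parties and monomial crosses of any degree, we find the exact rate at which the loss against centralized training vanishes at the zero-signal point (Proposition 3).

## 2 Related Work

**Learning from Distributed Features.** Work following [1] has developed optimization methods for the same architecture, such as ADMM sharing [2] and local updates [3]. Chen, Luo and Zhang [4] bound the number of rounds for a restricted class of optimization methods. Our bounds concern statistical risk and place no restriction on the method.

**Multiterminal Estimation.** Zhang and Berger [5] and Han and Amari [7] built estimators from compressed observations of correlated sources, and our upper bound in Proposition 1 follows their approach. Projection of the score onto sums of marginal functions appears at zero rate in Amari [6]. The difficulty has been the converse. Ahlswede and Burnashev [9] proposed a tensorization of Fisher information for one-way protocols, in which a flaw was later identified (see [8] and the account in [10]). To our knowledge, no matching single-record converse was known for general models at positive rate, even for one-way protocols. We do not treat the variant in [7] where a third party decodes two separate encoders.

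**Correlation and Covariance Estimation.** The closest modern result is that of Hadar, Liu, Polyanskiy and Shayevitz [10]. They find the exact worst-case cost of interactively estimating one binary or Gaussian correlation from unlimited samples. Rahmani et al. [11] and Tan and Han [12] treat dense and sparse cross-covariance matrices, and Auddy, Cai and Chakraborty [13] treat private linear regression. Proposition 2 covers every linear space of crosses. Fisher information bounds such as [14] concern data split by samples.

**Techniques.** We embed one record into an $n$-record protocol as in Kaspi [15] and Barak et al. [16]. The new step is to apply this embedding to the distance between the score and the additive functions. Message compression follows [17, 18]. Lemma 4 is a matrix-valued, multi-party relative of bounds on inner products over rectangles [19, 20].

## 3 Problem Formulation

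There are $m$ parties and $n$ independent records $Z_i=(\xi_i^1,\dots,\xi_i^m,y_i)$. Party $j$ holds every $\xi^j_i$. As in [1], all parties hold the labels.

A *protocol of rate $b$* writes at most $bn$ bits on a shared board. The board, the labels and public coins determine who writes next. Each bit may depend on the writer's data, the board, and public or private coins. At the end, a designated party outputs an estimate based on everything it has seen. FDML with rounded predictions is such a protocol.

**Assumption 1 (general models).** There are two parties. A record has law $Q_\theta$ on a finite set, with $\theta\in\mathbb R^k$. Near $\theta_0$, the law $Q_\theta$ is continuously differentiable in $\theta$ and its support does not depend on $\theta$. The Fisher information matrix $F$ at $\theta_0$ is nonsingular.

Fix $W\succ0$ and write $\|v\|_W^2=v^\top Wv$. The local minimax risk is
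$$\mathcal R(b)=\lim_{r\to0}\ \liminf_{n\to\infty}\ \inf_{\text{rate }b}\ \sup_{\|\theta-\theta_0\|_W\le r} n\,\mathbb E_\theta\|\hat\theta-\theta\|_W^2 .$$
Centralized training has risk $\operatorname{tr}(WF^{-1})$.

**Assumption 2 (pairwise crosses).** The feature vector $\xi$ is uniform on $\{\pm1\}^d$ and is split into $m\ge2$ blocks. The label $y\in\{\pm1\}$ satisfies
$$\mathbb E[y\mid\xi]=\sum_{j=1}^m\alpha^j(\xi^j)+\tfrac12\xi^\top M\xi,\qquad M\in\mathcal S.$$
The functions $\alpha^j$ are unknown and arbitrary, provided the right side lies in $[-1,1]$. The set $\mathcal S$ is a known linear space of dimension $k\ge1$, consisting of symmetric matrices whose diagonal blocks are zero.

Under Assumption 2 the goal is to estimate $M$. We use the inner product $\langle A,M\rangle=\frac12\operatorname{tr}(AM)$, so that $\|\hat M-M\|^2$ is the mean squared error of the cross term. Party $j$ can learn $\alpha^j$ without communication, since $\mathbb E[y\mid\xi^j]$ equals $\alpha^j$ up to a constant.

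## 4 Sharing Information about One Record

### 4.1 Exchanges between Two Parties

An *exchange* is a two-party protocol run on one record, with finitely many rounds, finite message alphabets, and private and finite public coins. Let $U$ denote its messages together with its public coins. Its *cost*, in bits and under $Q_{\theta_0}$, is
$$c(U)=I(U;\xi^1\mid\xi^2,y)+I(U;\xi^2\mid\xi^1,y).$$

Call a function *additive given $U$* if it has the form $\alpha^1(\xi^1,y,U)+\alpha^2(\xi^2,y,U)$. Let $\psi=\psi^1+\psi^2$ be the coordinatewise orthogonal projection, in $L^2$ at $\theta_0$, of the score $\nabla\log Q_{\theta_0}(Z)$ onto these functions. The *information* of the exchange is
$$J(U)=\mathbb E\,\psi\psi^\top\preceq F .$$
If a public coin chooses among several exchanges, both $c$ and $J$ are averaged.

For example, take a known feature distribution and the FDML model $\Pr(y\mid\xi)=\sigma(yf_\theta)$, where $f_\theta=\alpha^1_\theta+\alpha^2_\theta$ and $\sigma$ is logistic. The score is
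$$y\,\sigma(-yf_{\theta_0})\,(\nabla\alpha^1_{\theta_0}+\nabla\alpha^2_{\theta_0}).$$
It is additive once the two local predictions are shared, so the FDML exchange has $J(U)=F$.

### 4.2 Designs for Pairwise Crosses

A *design of size $b$* is a matrix $P$ that is block diagonal with respect to the parties and satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P\le b$. Its eigenvectors are local linear models. Its eigenvalues are the probabilities with which their predictions will be shared.

Let $A_1,\dots,A_k$ be an orthonormal basis of $\mathcal S$, and define
$$G(P)_{hh'}=\operatorname{tr}(PA_hA_{h'}),\qquad \Phi_{\mathcal S}(b)=\min_{P\text{ of size }b}\operatorname{tr}\,G(P)^{-1}.$$
This is a convex problem. The trace of the inverse of a singular matrix is taken to be $+\infty$. Since $G(I)=2I$, we have $k/2\le\Phi_{\mathcal S}(b)\le kd/(2b)$ for $0<b\le d$.

## 5 Distributed Implementation

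Algorithm 1 realizes a design in the parameter server architecture. Its first stage is non-adaptive, and its second stage sends only $k$ numbers per party.

> **Algorithm 1: Learning crosses from sampled local predictions**
>
> **Require:** a design $P=\sum_l\pi_lp_lp_l^\top$ with $G(P)$ invertible, where the $p_l$ are orthonormal and each is supported on one block.
>
> **Worker $j$:** For each record $i$ and each $p_l$ in block $j$, toss a public coin of bias $\pi_l$. On heads, round $p_l^\top\xi_i$ to a neighbouring integer $N_{il}$, independently and without bias, and push it.
>
> **Server:** Form $u_i=\sum_lN_{il}p_l$ from the pushed values.
>
> **Worker $j$:** Pull the $u_i$. For $h=1,\dots,k$, push $t^j_h=\frac1n\sum_iy_i\,\big((A_hu_i)^j\big)^\top\xi_i^j$.
>
> **Output:** $\hat M=\sum_h\hat\theta_hA_h$, where $\hat\theta=G(P)^{-1}\sum_jt^j$.

The two-party scheme for general models has the same two stages. The parties run an exchange on every record, compressing each round across all records. They then combine their averages of $\psi^1$ and $\psi^2$ and solve an estimating equation. The compression step is not claimed to be computationally efficient.

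## 6 Risk Analysis

**Proposition 1.** *Under Assumption 1, for every $b>0$,*
$$\mathcal R(b)=\inf\big\{\operatorname{tr}\big(WJ(U)^{-1}\big):c(U)\le b\big\}.$$
*The value is unchanged if $\liminf$ is replaced by $\limsup$. If only party 1 may write and party 2 outputs the estimate, the same formula holds over exchanges in which only party 1 speaks.*

**Proposition 2.** *There is a universal constant $C$ with the following property. Under Assumption 2, for $0<b\le d$ and $n\ge Ck^2d^5/b^3$,*
$$\frac{\Phi_{\mathcal S}(b)}{Cn}\ \le\ \inf_{\text{rate }b}\ \sup_{M,\alpha^1,\dots,\alpha^m}\mathbb E\|\hat M-M\|^2\ \le\ \frac{C\,\Phi_{\mathcal S}(b)}{n}.$$
*Algorithm 1 attains the upper bound.*

In particular, further rounds of interaction improve on Algorithm 1 by at most a constant factor. At $b=d$ the parties can publish all features, so the centralized risk is of order $k/n$.

For crosses of higher degree, let two parties split a uniform $\xi\in\{\pm1\}^d$, and let
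$$\Pr(y\mid\xi)=\sigma(yf_\theta(\xi)),\qquad f_\theta=\sum_T\theta_T\,\xi_T,\qquad \xi_T=\prod_{a\in T}\xi_a,$$
where $T$ ranges over a given family of distinct sets of features. A *cross* is a set $T$ in the family whose parts $T^1$ and $T^2$ in the two blocks are both nonempty. View these parts as vectors over $\mathbb F_2$. Let $\nu$ be the largest number of crosses whose first parts are linearly independent and whose second parts are linearly independent.

**Proposition 3.** *In this model, at $\theta_0=0$ and for $b>0$, we have $\mathcal R(b)=\operatorname{tr}(WF^{-1})$ if and only if $b\ge\nu$. At every $\theta_0$, an exchange of $\nu$ bits followed by one local prediction from each party has $J(U)=F$.*

For pairwise crosses, $\nu$ is the size of a maximum matching, or equivalently of a minimum vertex cover.

**Proof.** All three propositions are proved in the Appendix.

## 7 Examples

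**Crosses on a graph.** Let $\mathcal S$ be spanned by the crosses $\xi_a\xi_{a'}$ for the $k$ edges $aa'$ of a graph $\Gamma$. The diagonal entries of $G(P)$ are $P_{aa}+P_{a'a'}$, and $\operatorname{tr}G^{-1}\ge\sum_h1/G_{hh}$. Replacing $P$ by its diagonal makes $G(P)$ diagonal and gives equality. This yields the formula in Section 1. The harmonic mean inequality then gives the following values.

| Crosses | $\Phi_{\mathcal S}(b)$ | Range | Bits per sample for risk $O(k/n)$ |
|---|---|---|---|
| One feature with $k$ others | $k/b$ | $b\le1$ | $\Theta(1)$ |
| All pairs between $d_1\ge d_2$ features | $d_1d_2^2/b$ | $b\le d_2$ | $\Theta(d_2)$ |
| $k$ disjoint pairs | $k^2/b$ | $b\le 2k$ | $\Theta(k)$ |

A vertex cover of size $b$ gives $\Phi_{\mathcal S}(b)\le k$. Conversely, suppose $\Phi_{\mathcal S}(b)\le Kk$. By Markov's inequality, all but $\delta k$ edges have an endpoint with $p_a\ge\delta/(2K)$, and there are at most $2Kb/\delta$ such endpoints. So the centralized rate requires that $O(b)$ features touch most of the crosses.

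**Crosses of low rank.** Suppose the largest rank in $\mathcal S$ is $r$, attained by $M_0$. Every $A\in\mathcal S$ vanishes as a bilinear form on $\ker M_0$, since otherwise $M_0+tA$ would have larger rank for small $t\neq0$ (Flanders [24]). Let $P$ project onto the sum of the blockwise projections of the range of $M_0$. Then $\operatorname{tr}P\le mr$ and $(I-P)A(I-P)=0$, so $\operatorname{tr}(PA^2)\ge\|A\|^2$ and $G(P)\succeq I$. Thus $r$ bits per party per sample give the centralized rate, however large $k$ is.

## 8 Conclusions

We determined the communication needed to learn cross-party interactions in two settings: exactly for smooth finite two-party models in the large-sample limit, and up to constants for pairwise crosses of uniform binary features among any number of parties. In both, an optimal protocol shares a little about each record and then works additively, as FDML does.

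The exact formula is open for three or more parties, and we do not bound the number of rounds in a near-optimal exchange. We have not optimized the sample size condition in Proposition 2. Our results limit communication and do not by themselves give a privacy guarantee.

## Appendix

### A. Preliminaries for the Lower Bounds

We use the matrix van Trees inequality [21] in the following form. Let a finite-valued observation have a continuously differentiable law with fixed support and Fisher information $F_\theta^{\rm obs}$. Give the coordinates of $\theta-\theta_0$ independent densities $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$. Then every estimator satisfies
$$\mathbb E(\hat\theta-\theta)(\hat\theta-\theta)^\top\succeq\big(\mathbb E\,F^{\rm obs}_\theta+\pi^2a^{-2}I\big)^{-1}.\tag{1}$$
Our observation is the view of the party that outputs the estimate. Since (1) bounds a Bayes risk, we may fix all coins and consider only deterministic protocols.

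For a deterministic protocol with transcript $\Pi$, the data sets that produce a given transcript with given labels form a product set across the parties. We call this the *rectangle property*.

Write $Q_0=Q_{\theta_0}$, and write $F[v]=v^\top Fv$ for quadratic forms. For a direction $v$, let $s_\theta=v^\top\nabla\log Q_\theta$ and $s=s_{\theta_0}$. Bold letters collect all records. For a protocol on $N$ records drawn from $Q_0$, and a function $H$ of these records, define
$$\operatorname{Res}(H)=\min_{\alpha^1,\dots,\alpha^m}\mathbb E\Big(H-\sum_j\alpha^j(\boldsymbol\xi^j,\mathbf y,\Pi)\Big)^2,\qquad \mathbf J[v]=NF[v]-\operatorname{Res}\Big(\sum_is(Z_i)\Big).$$
Thus $\mathbf J[v]$ is the squared norm of the projection of the total score onto additive functions, and is a quadratic form in $v$.

The first lemma, valid for any number of parties, transfers a bound at $\theta_0$ to nearby parameters.

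**Lemma 1.** *Let $0<\rho\le1/2$. Suppose that $|Q_\theta/Q_0-1|\le\rho$ on the common support, and that $\mathbb E_0(s_\theta-s)^2\le4\rho^2F[v]$ for all $v$. For a deterministic protocol on $n$ records that writes at most $B$ bits, the view of any party satisfies*
$$F^{\rm obs}_\theta\preceq\mathbb E\,\mathbf J+15\rho nF.$$
*The expectation is over finitely many protocols, each obtained from the given one by fixing some records and drawing the others from $Q_0$. Each writes at most $B$ bits.*

**Proof.** Write $Q_\theta=(1-\rho)Q_0+\rho Q'$, and call a record *clean* if it is drawn from the first component. Let $\Omega$ reveal which records are clean and the values of all the others. Given $\Omega$, the protocol acts on $N$ independent records from $Q_0$, where $\mathbb EN=(1-\rho)n$.

With $S_\theta=\sum_is_\theta(Z_i)$,
$$F^{\rm obs}_\theta[v]=n\,\mathbb E_\theta s_\theta^2-\mathbb E\operatorname{Var}(S_\theta\mid\text{view})\le n\,\mathbb E_\theta s_\theta^2-\mathbb E\operatorname{Res}\Big(\sum_{\rm clean}s_\theta\Big).$$
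The inequality holds because conditioning on $\Omega$ reduces the variance, and a function of one party's view is additive.

Next, $\mathbb E_\theta s_\theta^2\le(1+\rho)(1+2\rho)^2F[v]\le(1+10\rho)F[v]$. Also, $\sqrt{\operatorname{Res}}$ is a seminorm bounded by the standard deviation. Hence
$$\operatorname{Res}\Big(\sum_{\rm clean}s_\theta\Big)\ge\operatorname{Res}\Big(\sum_{\rm clean}s\Big)-4\rho NF[v]=(1-4\rho)NF[v]-\mathbf J[v].$$
Substituting these two bounds proves the lemma. $\square$

### B. Proof of Proposition 1

The main step reduces many records to one.

**Lemma 2.** *For a deterministic two-party protocol on $N$ records from $Q_0$ that writes at most $B$ bits, there are exchanges $U_1,\dots,U_N$ with*
$$\sum_ic(U_i)\le B,\qquad \mathbf J\preceq\sum_iJ(U_i).$$
*If only party 1 writes in the protocol, the same is true of the exchanges.*

**Proof.** Write $x_i=\xi_i^1$ and $z_i=\xi^2_i$, and set $U_i=(\Pi,x_{<i},z_{>i},y_{-i})$.

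This is an exchange on record $i$. The values $x_{<i}$, $z_{>i}$ and $y_{-i}$ are public coins. Party 1 privately draws $x_{>i}$ and party 2 privately draws $z_{<i}$ from their conditional laws under $Q_0$. The parties then run the protocol.

*Cost.* The variables $z_{<i}$ are independent of $x_i$ given $(x_{<i},z_{\ge i},\mathbf y)$. Therefore
$$I(U_i;x_i\mid z_i,y_i)=I(\Pi;x_i\mid x_{<i},z_{\ge i},\mathbf y)\le I(\Pi;x_i\mid x_{<i},\mathbf z,\mathbf y).$$
The right sides sum to $I(\Pi;\mathbf x\mid\mathbf z,\mathbf y)$. The other terms of the costs sum to at most $I(\Pi;\mathbf z\mid\mathbf x,\mathbf y)$, by the same argument in reverse order. Each written bit contributes only to its writer's term, so the total is at most $H(\Pi\mid\mathbf y)\le B$.

*Information.* Let $s_i=s(Z_i)$. Take any $\alpha^1,\alpha^2$ and put
$$H=\sum_is_i-\alpha^1(\mathbf x,\mathbf y,\Pi)-\alpha^2(\mathbf z,\mathbf y,\Pi).$$
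Let $\mathcal F_i$ be generated by $(\Pi,\mathbf y,\mathbf z,x_{\le i})$, and let $D_i=\mathbb E[H\mid\mathcal F_i]-\mathbb E[H\mid\mathcal F_{i-1}]$. Orthogonality of martingale differences gives $\mathbb EH^2\ge\sum_i\mathbb ED_i^2$.

Independence of the records and the rectangle property give, for every $i$,
$$x_{>i}\ \perp\ z_{\le i}\quad\text{given }(x_{\le i},z_{>i},\mathbf y,\Pi).\tag{2}$$
The function $\sum_{l>i}s_l-\alpha^1$ does not involve $z_{\le i}$. By (2),
$$\varphi_i=\mathbb E\Big[\sum_{l>i}s_l-\alpha^1\Bigm|\mathcal F_i\Big]$$
is a function of $(x_i,y_i,U_i)$. The terms $\sum_{l<i}s_l$ and $\alpha^2$ are $\mathcal F_{i-1}$-measurable, so
$$D_i=s_i+\varphi_i-\mathbb E[s_i+\varphi_i\mid\mathcal F_{i-1}].$$
The function $s_i+\varphi_i$ does not involve $z_{<i}$. By (2) with $i-1$ in place of $i$, the last term is a function of $(z_i,y_i,U_i)$.

Thus $D_i$ is $s_i$ minus a function that is additive given $U_i$, and
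$$\mathbb ED_i^2\ge F[v]-J(U_i)[v].$$
Summing over $i$ and minimizing over $\alpha^1,\alpha^2$ proves the lemma. $\square$

**Lower bound.** Let $\mathcal J$ be the closure of $\{J(U):c(U)\le b\}$. This set is compact and convex. Fix $\rho$. By Assumption 1, the hypotheses of Lemma 1 hold on every sufficiently small ball around $\theta_0$.

For $\theta$ in such a ball, form the following exchange. Draw $\Omega$ and a uniform $i\in\{1,\dots,n\}$ as public coins. If record $i$ is clean, run the corresponding exchange from Lemma 2. Otherwise stay silent. This exchange has cost at most $b$ and information at least $\mathbb E\,\mathbf J/n$.

Hence $F_\theta^{\rm obs}/n\preceq J+15\rho F$ for some $J\in\mathcal J$. By convexity and compactness, the same holds after averaging over $\theta$. Apply (1) on a fixed cube inside the ball and let $n\to\infty$ to get
$$\mathcal R(b)\ge\min_{J\in\mathcal J}\operatorname{tr}\big(W(J+16\rho F)^{-1}\big).$$
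The map $J\mapsto\operatorname{tr}(WJ^{-1})$ is continuous from the positive semidefinite cone to $(0,\infty]$. Letting $\rho\to0$ gives the claimed bound.

**Upper bound.** The infimum is finite, because party 1 can reveal its features with small probability. Running an exchange only with probability $1-\delta$ multiplies its cost by $1-\delta$ and keeps at least that fraction of its information. It therefore suffices to treat an exchange with $c(U)<b$ and $J=J(U)$ invertible. After inserting empty messages, we may assume that its speakers alternate.

*Running the exchange on all records.* Consider one round. Let $p$ be the product law from which the speaker should draw its vector of $n$ messages. Let $q$ be the conditional law of that vector given the listener's data and the earlier messages, computed at $\theta_0$.

Public coins supply independent standard exponential variables $e_w$, one for each message vector $w$, and a random $\ell$-bit hash function. The speaker selects $w^*=\arg\min_w e_w/p(w)$, which has law $p$, and sends its hash. Among the vectors with that hash, the listener selects the one minimizing $e_w/q(w)$.

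The variable $\tau=e_{w^*}/p(w^*)$ is standard exponential and independent of $w^*$. Given both, each other $e_w$ is $\tau p(w)$ plus a standard exponential. It beats $w^*$ in the listener's ordering with probability at most $\tau p(w^*)q(w)/q(w^*)$. So, given $w^*$, the listener errs with probability at most $2^{-\ell}p(w^*)/q(w^*)$.

In an error-free run, $\log_2(p(w^*)/q(w^*))$ is a sum of $n$ independent bounded terms. Their mean is continuous in $\theta$, and at $\theta_0$ these means add up over the rounds to $c(U)$. In each round, take $\ell/n$ slightly above the mean at $\theta_0$. For small $r$, Hoeffding's inequality shows that the parties obtain $n$ independent copies of $(Z,U)$, except with exponentially small probability, uniformly on the ball. The rate used is strictly below $b$.

*Estimation.* Party 1 sends its average of $\psi^1$ to precision $1/n$, using $O(k\log n)$ bits. Party 2 then knows the average $\bar\psi$ of $\psi$ to that precision. Since $\psi$ is the projection of the score and constants are additive,
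$$\mathbb E_0\psi=0,\qquad\operatorname{Cov}_0\psi=J,\qquad\nabla_\theta\mathbb E_\theta\psi\big|_{\theta_0}=J.$$
On the ball of radius $r$, the map $\theta\mapsto J^{-1}\mathbb E_\theta\psi-\theta$ is therefore $\epsilon_r$-Lipschitz in $\|\cdot\|_W$, where $\epsilon_r\to0$ as $r\to0$. Extend it to $\mathbb R^k$ by first projecting onto the ball, and add the identity. The resulting map $g$ is a bijection with a $(1-\epsilon_r)^{-1}$-Lipschitz inverse, and $g(\theta)=J^{-1}\mathbb E_\theta\psi$ on the ball.

Output $\hat\theta=g^{-1}(J^{-1}\bar\psi)$. This estimate is bounded, so decoding errors contribute $o(1/n)$ to the risk. Uniformly on the ball,
$$n\,\mathbb E_\theta\|\hat\theta-\theta\|_W^2\le(1-\epsilon_r)^{-2}\operatorname{tr}\big(WJ^{-1}\operatorname{Cov}_\theta(\psi)J^{-1}\big)+o(1).$$
As $r\to0$, the right side tends to $\operatorname{tr}(WJ^{-1})$. Both halves of the proof preserve the restriction that only party 1 speaks. $\blacksquare$

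### C. Proof of Proposition 2

Constants $C_0,C_1,\dots$ are universal. For a symmetric matrix, $(\cdot)_+$ denotes the positive part.

**Lemma 3.** *Let a distribution on $\{\pm1\}^L$ have mean $\mu$, covariance $\Sigma$, and relative entropy $K$ in nats from the uniform distribution. Put $\Delta=\Sigma-I-(\Sigma-2I)_+$. Then*
$$\|\mu\|_2^2+\operatorname{tr}(\Sigma-2I)_++\|\Delta\|_F^2\le C_1K.$$

**Proof.** For uniform $\xi$ we have $\log\mathbb Ee^{\mu^\top\xi}\le\|\mu\|_2^2/2$. The variational formula for relative entropy then gives $\|\mu\|_2^2\le2K$.

The moment generating form of the Hanson–Wright inequality [22] states that there are $c_0,C_0>0$ such that
$$\log\mathbb E\exp(\xi^\top H\xi-\operatorname{tr}H)\le C_0\|H\|_F^2$$
for every symmetric $H$ with $\|H\|_{\rm op}\le c_0$. The variational formula turns this into
$$\operatorname{tr}\big(H(\Sigma-I)\big)+\mu^\top H\mu\le K+C_0\|H\|_F^2.$$
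The eigenvalues of $\Delta$ lie in $[-1,1]$, and $\operatorname{tr}(\Delta(\Sigma-I))=\|\Delta\|_F^2+\operatorname{tr}(\Sigma-2I)_+$. Take $H=c\Delta$ with $c=\min\{c_0,1/(2C_0)\}$, and use $\mu^\top H\mu\ge-2cK$. $\square$

For the lower bound, set all $\alpha^j=0$ and $M=\sum_h\theta_hA_h$, with $\theta_0=0$. Under $Q_0$ the labels are independent of the features. The score in direction $A\in\mathcal S$ is $\frac12y\,\xi^\top A\xi$, and $F=I$. The next lemma shows that every protocol is dominated by a design.

**Lemma 4.** *For a deterministic $m$-party protocol on $N$ records from $Q_0$ that writes at most $B$ bits, there is a block diagonal matrix $P'$ with*
$$0\preceq P'\preceq\tfrac32NI,\qquad\operatorname{tr}P'\le C_1B,\qquad\mathbf J\preceq G(P').$$

**Proof.** Condition on the labels, and stack all features into $\boldsymbol\xi\in\{\pm1\}^{Nd}$. The total score in direction $A$ is $\frac12\boldsymbol\xi^\top\mathbf A\boldsymbol\xi$, where $\mathbf A=\operatorname{diag}(\mathbf y)\otimes A$. Its variance is $\frac12\operatorname{tr}\mathbf A^2$, and $\mathbf A^2=I_N\otimes A^2$.

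Let $\mu$ and $\Sigma$ be the mean and covariance of $\boldsymbol\xi$ given $\Pi$, and define $\Delta$ as in Lemma 3. By the rectangle property, the parties' data are independent given $\Pi$. So $\Sigma$ and $\Delta$ are block diagonal with respect to the parties.

Given $\Pi$, the score is an additive function plus $\frac12(\boldsymbol\xi-\mu)^\top\mathbf A(\boldsymbol\xi-\mu)$. The diagonal blocks of $\mathbf A$ vanish, so this last term is orthogonal to all additive functions and has variance $\frac12\operatorname{tr}(\Sigma\mathbf A\Sigma\mathbf A)$. Since $\Sigma\succeq I+\Delta\succeq0$,
$$\operatorname{tr}(\Sigma\mathbf A\Sigma\mathbf A)\ge\operatorname{tr}\big((I+\Delta)\mathbf A(I+\Delta)\mathbf A\big)\ge\operatorname{tr}\mathbf A^2+2\operatorname{tr}(\Delta\mathbf A^2)-\operatorname{tr}(\Delta^2\mathbf A^2).$$
The last step uses $|\operatorname{tr}(\Delta\mathbf A\Delta\mathbf A)|\le\|\Delta\mathbf A\|_F^2$. Averaging over the transcript and the labels gives
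$$\mathbf J[A]\le\operatorname{tr}\big(\mathbf P\,(I_N\otimes A^2)\big),\qquad\mathbf P=-\mathbb E\Delta+\tfrac12\mathbb E\Delta^2 .$$

The matrix $\mathbf P$ does not depend on $A$, is block diagonal, and satisfies $\mathbf P\preceq\frac32I$. The identity $\mathbb E[\Sigma+\mu\mu^\top]=I$ gives
$$-\mathbb E\Delta=\mathbb E\big[\mu\mu^\top+(\Sigma-2I)_+\big]\succeq0.$$
So $\mathbf P\succeq0$. By Lemma 3, its trace is at most $C_1$ times the expected relative entropy of $\boldsymbol\xi$ given $(\Pi,\mathbf y)$, which is at most $B$.

Let $P'$ be the sum of the $N$ diagonal $d\times d$ submatrices of $\mathbf P$, one for each record. Then $\operatorname{tr}(\mathbf P(I_N\otimes A^2))=\operatorname{tr}(P'A^2)$, as required. $\square$

**Lower bound.** Put $\rho=b/(2d)$ and $a=\rho/(kd)$. For $\theta\in[-a,a]^k$, the function $f=\frac12\xi^\top M\xi$ satisfies $|f|\le akd=\rho$. We have $Q_\theta/Q_0=1+yf$ and $s_\theta=s/(1+yf)$, so the hypotheses of Lemma 1 hold.

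Apply Lemmas 1 and 4 and average over $\theta$. This gives a block diagonal $\bar P$ with $0\preceq\bar P\preceq\frac32I$ and $\operatorname{tr}\bar P\le C_1b$ such that
$$\mathbb E\,F_\theta^{\rm obs}\preceq n\big(G(\bar P)+15\rho I\big).$$
The condition on $n$ gives $\pi^2a^{-2}=4\pi^2k^2d^4/b^2\le4\pi^2nb/d$. Since $G(I)=2I$,
$$\mathbb E\,F^{\rm obs}_\theta+\pi^2a^{-2}I\preceq n\,G\big(\bar P+C_2\tfrac bdI\big)=C_3n\,G(P),$$
where $P=(\bar P+C_2\frac bdI)/C_3$ is a design of size $b$ for a large enough $C_3$. Projecting $\hat M$ onto $\mathcal S$ cannot increase its error, so (1) gives the lower bound $\Phi_{\mathcal S}(b)/(C_3n)$.

**Upper bound.** Run Algorithm 1 with $P$ equal to one eighth of an optimal design of size $b$. Then $\operatorname{tr}G(P)^{-1}=8\Phi_{\mathcal S}(b)$. We first analyze it without the bit budget.

For one record, $\mathbb E[u\mid\xi,y]=P\xi$. For $A\in\mathcal S$, the matrix $PA+AP$ has zero diagonal blocks, so its quadratic form is orthogonal to every $\alpha^j$. Hence
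$$\mathbb E[y\,u^\top A\xi]=\langle M,PA+AP\rangle=\operatorname{tr}(PAM).$$
Thus $\sum_jt^j$ has mean $G(P)\theta$, where $\theta$ is the coordinate vector of $M$.

Let $R$ be the projection onto the span of the selected $p_l$, so that $\mathbb ER=P$. Given $R$ and $\xi$, the rounding errors are independent and centered, with variance at most $1/4$. Therefore
$$\mathbb E\big[(u^\top A\xi)^2\mid R\big]\le\tfrac12\|RA+AR\|_F^2+\tfrac14\|RA\|_F^2\le\tfrac94\operatorname{tr}(RA^2).$$
So $\operatorname{Cov}(\sum_jt^j)\preceq\frac9{4n}G(P)$, and $\mathbb E\|\hat M-M\|^2\le18\,\Phi_{\mathcal S}(b)/n$.

It remains to enforce the budget. Encode an integer $N$ in unary with a sign, using $|N|+2$ bits. We have $\mathbb E|N_{il}|=\mathbb E|p_l^\top\xi_i|\le1$. So a record uses at most $3b/8$ bits in expectation, and never more than $4d$ bits.

If the first stage would exceed $bn/2$ bits, stop and output $0$. By Hoeffding's inequality this has probability at most $\exp(-nb^2/(512d^2))$, which is at most $1/n$ for large $C$. The loss in that case is $\|M\|^2\le1\le2\Phi_{\mathcal S}(b)$.

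In the second stage, $|t_h^j|\le3d$, and each number is sent to precision $n^{-2}$. This takes $O(dk\log n)$ bits. Since $k\le d^2$, the condition on $n$ gives $bn\ge C^{1/3}dk\,n^{2/3}$, so these bits fit in the remaining budget. The squared error caused by this rounding is at most $(8\Phi_{\mathcal S}(b))^2kd^2n^{-4}$. Because $\Phi_{\mathcal S}(b)\le kd/(2b)$, this is at most $\Phi_{\mathcal S}(b)/n$. $\blacksquare$

### D. Proof of Proposition 3

Assumption 1 holds because distinct monomials are linearly independent.

**Sufficiency.** Edmonds' matroid intersection theorem [23] states that the largest common independent set of two matroids has size $\min_{\mathcal T}(r_1(\mathcal T)+r_2(\mathcal T^c))$, where $r_1,r_2$ are the rank functions. So the crosses split into $\mathcal T$ and $\mathcal T^c$, such that the rank of the first parts in $\mathcal T$ and the rank of the second parts in $\mathcal T^c$ add up to $\nu$.

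Each party announces the products of its features over a basis of its span. This takes $\nu$ bits in total. Given these bits, every monomial in the model is a function of one party's features, so $f_\theta=f^1_\theta+f^2_\theta$ is additive.

At $\theta_0=0$ the score has coordinates $y\xi_T/2$ and is already additive. Hence $J(U)=F$, and Proposition 1 gives $\mathcal R(b)=\operatorname{tr}(WF^{-1})$ for $b\ge\nu$. At a general $\theta_0$, the parties also announce $f^1_{\theta_0}$ and $f^2_{\theta_0}$. The score $y\sigma(-yf_{\theta_0})(\nabla f^1_{\theta_0}+\nabla f^2_{\theta_0})$ is then additive.

**Necessity.** Suppose that $\mathcal R(b)=\operatorname{tr}(WF^{-1})$ at $\theta_0=0$. By Proposition 1, there are exchanges with $c(U)\le b$ and $\operatorname{tr}(WJ(U)^{-1})\to\operatorname{tr}(WF^{-1})$. Since $J(U)\preceq F$ and $W\succ0$, this forces $J(U)\to F$.

Choose crosses $T_1,\dots,T_\nu$ as in the definition of $\nu$, and put $x_l=\xi_{T_l^1}$ and $z_l=\xi_{T_l^2}$. These are $2\nu$ independent uniform signs, independent of $y$. The parties' features remain independent given $(U,y)$. Hence the diagonal entry of $F-J(U)$ indexed by $T_l$ is
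$$\tfrac14\,\mathbb E\big[\operatorname{Var}(x_l\mid U,y)\operatorname{Var}(z_l\mid U,y)\big].$$
It tends to zero, so the smaller of the two conditional variances tends to zero in probability. This gives
$$H(x_l\mid U,y)+H(z_l\mid U,y)\le1+o(1).$$
For independent blocks, $c(U)=I(U;\xi\mid y)$. Therefore
$$b\ge c(U)\ge2\nu-\sum_{l=1}^\nu\big(H(x_l\mid U,y)+H(z_l\mid U,y)\big)\ge\nu-o(1),$$
and $b\ge\nu$. $\blacksquare$
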